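# The Speed Limit of Momentum in River-Valley Loss Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the river-valley model of language model pretraining, long-run progress is motion along a curved, low-loss river between steep walls. Lu et al. (2026) showed that heavy-ball momentum speeds up this motion by permitting a larger learning rate. They left open how the gain depends on the spinning parameter $\kappa$ of the river. We determine the best possible speed, for momentum methods and for arbitrary algorithms.

With the condition number of the walls fixed, Nesterov momentum sustains an effective learning rate of order $\kappa^{-2/3}$, while heavy ball is limited to $O(\kappa^{-1/2})$. The exponent $2/3$ is optimal among all layerwise optimizers with fading memory and slowly varying hyperparameters. This class includes multi-buffer momentum, Adam and Muon. The obstruction is that a gently winding river can make long steps see the same gradients going upstream as going downstream. Intermittent methods escape this barrier. Gradient descent with periodic learning-rate spikes reaches order $\kappa^{-1}/\log(1/\kappa)$, and $\kappa^{-1}$ is the exact order of the optimum over all deterministic algorithms that stay in the valley.

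## 1 Introduction

Large neural networks are trained with momentum, usually combined with layerwise preconditioning and a smooth learning-rate schedule. The river-valley model of Wen et al. (2025) gives a tractable non-convex setting in which to study these choices. The loss falls slowly along a curve, the river, and rises sharply in every other direction. The sharp directions restrict the learning rate, and the learning rate sets the pace along the river.

Lu et al. (2026) identified what momentum does in this model. With momentum parameter $\beta$, the stable learning rate grows by about $(1+\beta)/(1-\beta)$, and the pace grows with it. On a straight river this gain is unbounded as $\beta\to1$, so any limit must come from the way the valley changes along its course. Their analysis treats that change as a negligible error, and they pose its quantitative effect as an open problem. This leads to three questions:

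> *How fast can momentum follow a spinning river? Can more buffers or adaptive preconditioning do better? What is the limit for any algorithm?*

### 1.1 Our Contributions

We measure speed as an effective learning rate and take the worst case over landscapes. The table shows the orders as $\kappa\to0$, with the condition number of the walls fixed.

| Method | Speed along the river | Reference |
|---|---|---|
| Heavy ball, $\beta\le0.99$ | constant in $\kappa$ | Lu et al. (2026) |
| Heavy ball, any fixed tuning | $O(\kappa^{-1/2})$ | Proposition 4.5 |
| Nesterov momentum, best tuning | $\Theta(\kappa^{-2/3})$ | Theorems 4.2, 4.3 |
| Any steady optimizer (Definition 2.4) | $O(\kappa^{-2/3})$ | Theorem 4.3 |
| GD with periodic spikes | $\Omega(\kappa^{-1}/\log(1/\kappa))$ | Theorem 4.6 |
| Best algorithm that stays in the valley | $\Theta(\kappa^{-1})$ | Theorem 4.6 |

**A two-thirds law.** Our main result is that plain Nesterov momentum is minimax optimal in $\kappa$ over a class containing the standard deep learning optimizers. The class allows arbitrary nonlinear updates and any number of buffers.

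**A polynomial cost for smooth schedules.** Gradient descent (GD) with abrupt learning-rate spikes and no momentum beats every optimizer in that class by a factor $\kappa^{-1/3}$, up to a logarithm.

**The trade-off with distance from the river.** We determine both optima as functions of the allowed distance from the river. In a neighborhood as narrow as that of Lu et al., Nesterov momentum is optimal among all deterministic algorithms.

**Paper outline.** Section 2 sets up the model and Section 3 reviews known guarantees. Section 4 states the results and Section 5 outlines the proofs. Full proofs are in Appendices A–C.

### 1.2 Related Works

**Optimization in river-valley landscapes.** The closest works are Wen et al. (2025) and Lu et al. (2026). Shen et al. (2026) and Kim et al. (2026) study Muon from this perspective. Pagliardini et al. (2024) and Zhu et al. (2026) design optimizers that move faster along flat directions. We know of no earlier minimax bound over a class of optimizers in this model.

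**Theoretical analysis of momentum.** Unlike heavy ball (Polyak, 1964), the method of Nesterov (1983) damps each direction according to its curvature (Sutskever et al., 2013; Shi et al., 2022; Wang et al., 2026). We use this fact through the standard energy function, as in Jin et al. (2018). Goujaud et al. (2023) use rotating cycles to rule out heavy-ball acceleration on convex problems, and our heavy-ball example also uses rotation. The scaling $1-\beta\propto\eta^{2/3}$ of Cowsik et al. (2022) concerns a different effect, noise-driven drift among minimizers.

**Occasional long steps.** Alternating long and short steps goes back to the ravine method of Gelfand and Tsetlin (1961). It also appears in Oymak (2021), Davis et al. (2024) and prediction-correction methods (Simonetto et al., 2020). Our intermittent algorithms are of this known type. What is new is their optimality and their separation from steady optimizers.

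**Lower bounds.** We use a resisting oracle (Nemirovski and Yudin, 1983) that builds the loss along the trajectory, as do Drori and Shamir (2020) and Crawshaw and Liu (2025). Our additional constraint is that the river must descend at a nearly constant slope everywhere. Fading memory is a notion of Boyd and Chua (1985).

## 2 Preliminaries

**Notations.** Norms are Euclidean or operator norms, and $\lambda_1\ge\dots\ge\lambda_d$ denote eigenvalues. The constants $c,C>0$, and those in $O(\cdot)$, are absolute and may change between occurrences. A subscript $Q$ allows dependence on $Q$. None depends on the dimension $d\ge2$.

### 2.1 River-Valley Loss Landscape: Setups and Key Assumptions

Fix $g,\gamma,\kappa>0$ and $\gamma_{\max}\ge3\gamma$. Put $Q=\gamma_{\max}/\gamma$ and $R=g/(\kappa\gamma)$. Let $L\in C^2(\mathbb R^d)$.

**Assumption 2.1 (River).** There is a unit-speed $C^1$ curve $x:\mathbb R\to\mathbb R^d$ such that
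$$\nabla L(x(s))=-g(s)v(s),\qquad g/2\le g(s)\le 2g,\qquad \langle x'(s),v(s)\rangle>0.$$
Here $v(s)$ is a unit eigenvector for the smallest eigenvalue of $H(s)=\nabla^2L(x(s))$.

**Assumption 2.2 (Eigengap and slow spinning).** For every $s$:

1. The eigenvalues of $H(s)$ satisfy $|\lambda_d|\le\gamma/2$ and $\gamma\le\lambda_{d-1}\le\lambda_1\le\gamma_{\max}$.
2. The Hessian is $(\kappa\gamma^2/g)$-Lipschitz on the ball of radius $R$ around $x(s)$.

A pair $(L,x)$ satisfying both assumptions is a *river-valley landscape*. The length $R$ is the scale on which the river can turn.

**Remark 2.3 (Comparison with Lu et al.).** Their assumption bounds the gradient by $g_{\max}$ on balls of radius $6g_{\max}/\gamma$ around the river. Read literally, this conflicts with their eigengap: at distance $2g_{\max}/\gamma$ along a sharp eigenvector, the gradient has norm at least $(2-\kappa)g_{\max}$. We therefore bound the gradient only on the river. We also bound it below, so that speed has a fixed scale.

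Our positive results use Hessian smoothness only as far from the river as the iterates go. Our hard instances are $C^\infty$, satisfy the Lipschitz bound globally, and have $|\lambda_d|\le\kappa\gamma$ on the river.

**Units.** Replace $L(w)$ by $L(Rw)/(\gamma R^2)$. From now on, the sharp eigenvalues lie in $[1,Q]$, the Hessian is $1$-Lipschitz, and $g(s)\in[\kappa/2,2\kappa]$. Learning rates are in units of $1/\gamma$.

**Speed.** Algorithms are deterministic and start at $w_0=x(0)=0$. Every point they query counts as an iterate. The *speed* of a run is
$$\liminf_{k\to\infty}\frac{L(w_0)-L(w_k)}{\kappa^2k}.$$
GD with learning rate $\eta$ has speed $\eta$ on a straight river of slope $\kappa$.

Suppose an algorithm $\mathcal A$ keeps all iterates within distance $r$ of the river on every landscape. Then $V_r(\mathcal A)$ denotes the infimum of its speed over all landscapes. Otherwise we set $V_r(\mathcal A)=0$. The neighborhood used by Lu et al. corresponds to $r\asymp\kappa$.

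### 2.2 Momentum, Steady Optimizers, and Intermittent Methods

Let $m_0=0$ and $m_{k+1}=\beta m_k+(1-\beta)\nabla L(w_k)$, where $\beta\in[0,1)$. Heavy-ball and Nesterov momentum are
$$w_{k+1}=w_k-\eta m_{k+1},\tag{HB}$$
$$w_{k+1}=w_k-\eta\big(\beta m_{k+1}+(1-\beta)\nabla L(w_k)\big).\tag{NAG}$$

**Definition 2.4 (Steady optimizer).** Partition the coordinates into at least two layers, and let the hyperparameters $\pi_k$ lie in a compact metric space $\Pi$. A *layerwise rule with fading memory* updates each layer by
$$\Psi\big((\pi_k,G_k),(\pi_{k-1},G_{k-1}),\dots\big).$$
Here $G_j$ is that layer's gradient at $w_j$, and $(\pi_j,G_j)=(\pi_0,0)$ for $j<0$. The map $\Psi$ may differ between layers and must satisfy two conditions.

1. On histories whose gradients are bounded by any fixed constant, $\Psi$ is continuous in the product topology.
2. If all $G_j$ vanish, so does $\Psi$. If all $G_j$ are multiples of one coordinate vector, so is $\Psi$.

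A *steady optimizer* is such a rule together with a schedule satisfying $\operatorname{dist}(\pi_k,\pi_{k+1})\to0$.

Every method $w_{k+1}=w_k-\sum_{j\le k}a_j\nabla L(w_{k-j})$ with $\sum_j|a_j|<\infty$ is steady. Exponential moving averages satisfy condition 1, as do continuous functions of them. Hence Adam (Kingma and Ba, 2015), AdEMAMix, and Muon with finitely many Newton–Schulz steps (Jordan et al., 2024) are steady. Here they are taken with their usual positive stabilizing constants and without weight decay. Bias corrections count as hyperparameters.

We also study two methods that repeat a cycle of one long step followed by $J$ GD steps with learning rate $1/(2Q)$.

- **Spiked GD** uses the long step $-(h/\kappa)\nabla L(w)$.
- **The ravine method** moves a distance $h$ in the direction of the total displacement during the previous cycle. Its first cycle uses the direction of $-\nabla L(w_0)$.

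## 3 Review: What Speeds Are Known?

The theorem of Lu et al. gives speed proportional to $\eta$ for (HB), up to
$$\eta\approx\frac{1+\beta}{1-\beta}\cdot\frac2Q,\qquad\beta\le0.99.$$
This guarantee stays bounded as $\kappa\to0$.

General non-convex acceleration uses $O(\varepsilon^{-7/4})$ gradients per unit decrease of the loss, up to logarithms, while the gradient norm exceeds $\varepsilon$ (Carmon et al., 2017; Jin et al., 2018). With $\varepsilon\asymp\kappa$, this corresponds to speed $\kappa^{-1/4}$. The valley structure allows considerably more.

## 4 Analysis of Speed Limits in River-Valley

### 4.1 Main Theory

**Theorem 4.1 (Optimal speeds).** For every $Q\ge3$ there is $c_Q>0$ such that, for $0<\kappa\le r\le c_Q$,
$$\sup_{\mathcal A\text{ steady}}V_r(\mathcal A)=\Theta_Q\Big(\min\Big\{\kappa^{-2/3},\frac{\sqrt r}{\kappa}\Big\}\Big),\qquad \sup_{\mathcal A}V_r(\mathcal A)=\Theta_Q\Big(\frac{\sqrt r}{\kappa}\Big).$$
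The first order is attained by (NAG) with constant hyperparameters. The second is attained by the ravine method.

The theorem follows from the more detailed results below. The first says that Nesterov momentum moves along a curved river almost as it would along a straight one.

**Theorem 4.2 (Nesterov momentum).** Suppose
$$\kappa\le cQ^{-3},\qquad 1\le\eta\le c(\kappa Q)^{-2/3},\qquad 1-\beta=\frac1{2Q\eta}.$$
On every river-valley landscape, there are positions $s_k$ such that the iterates of (NAG) satisfy, for all $k$,
$$\|w_k-x(s_k)\|\le CQ^{3/2}(\eta\kappa)^2,$$
$$\Big|s_{k+1}-s_k-\eta\big(\beta\bar g_{k+1}+(1-\beta)g(s_k)\big)\Big|\le C\big(Q^2\kappa^2\eta^3+\eta\kappa\big)\,\eta\kappa .$$
Here $\bar g_0=0$ and $\bar g_{k+1}=\beta\bar g_k+(1-\beta)g(s_k)$. In particular, the speed is at least $\eta/16$.

The matching barrier holds however far the iterates stray from the river.

**Theorem 4.3 (The two-thirds barrier).** Let $\kappa\le c$, and fix a layerwise rule with fading memory. There are $\sigma>0$ and $B_0<\infty$, depending on the rule and on $\kappa$, with the following property. For every schedule satisfying $\operatorname{dist}(\pi_k,\pi_{k+1})\le\sigma$ for all $k\ge k_0$, there is a river-valley landscape on which
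$$L(w_0)-L(w_k)\le C\kappa^{4/3}k+B_0(1+k_0)\qquad\text{for all }k.$$
Thus every steady optimizer has speed at most $C\kappa^{-2/3}$ on some landscape.

The constant $C$ does not depend on the optimizer. Since $\sigma$ and $B_0$ do not depend on the horizon, the bound also covers cosine and warmup-stable-decay schedules of a fixed shape over long runs.

The scale of this barrier is meaningful for arbitrary algorithms.

**Proposition 4.4 (Long steps do not reveal the direction of flow).** Let $\kappa\le c$. For every algorithm there are river-valley landscapes $L$ and $L^-$ with the following properties.

1. Their rivers lie within $C\kappa^{2/3}$ of the first coordinate axis and flow in opposite directions.
2. In the run on $L$, we have $\nabla L(w_k)=\nabla L^-(w_k)$ whenever the first coordinate of $w_k$ exceeds that of every earlier iterate by at least $C\kappa^{1/3}$.

**Proposition 4.5 (Heavy ball is polynomially slower).** Let $d\ge3$ and $\kappa\le c$. For every $\eta>0$ and $\beta\in[0,1)$, there is a river-valley landscape on which (HB) has speed at most $C\kappa^{-1/2}$.

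**Theorem 4.6 (Arbitrary algorithms).** Let $\kappa\le r\le c_Q$.

1. Every algorithm satisfies $V_r\le C\sqrt r/\kappa$, even with access to function values and higher derivatives at its iterates.
2. For suitable $h=\Theta_Q(\sqrt r)$ and $J=O_Q(1)$, the ravine method has $V_r=\Omega_Q(\sqrt r/\kappa)$.
3. For suitable $h=\Theta_Q(\sqrt r)$ and $J=\lceil8Q\log(1/\kappa)\rceil$, spiked GD has $V_r=\Omega_Q\big(\sqrt r/(\kappa\log(1/\kappa))\big)$.

*Proof of Theorem 4.1.* Theorems 4.3 and 4.6(1) give the upper bounds. For the lower bounds, use Theorem 4.6(2), and use Theorem 4.2 with
$$\eta=c\min\{(\kappa Q)^{-2/3},\,Q^{-3/4}\sqrt r/\kappa\}.$$
This $\eta$ is at least $1$ for small $\kappa$, because $r\ge\kappa$. ∎

### 4.2 Theoretical Predictions

**Tuning momentum.** Keep $\eta(1-\beta)$ at a fixed fraction of the GD stability limit. The guaranteed speed of (NAG) then grows like $1/(1-\beta)$ until $1-\beta\asymp_Q\kappa^{2/3}$. Further tuning cannot improve its order.

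**Quadratic stability does not rank optimizers.** On a quadratic, (NAG) tolerates a smaller learning rate than (HB) at the same $\beta$. Over spinning rivers, its best speed is larger by at least order $\kappa^{-1/6}$.

**Beating Nesterov momentum requires climbing the walls.** For $r\le\kappa^{2/3}$, the two optima in Theorem 4.1 agree. Intermittent methods gain only when larger excursions from the river are allowed.

## 5 Proof Outline, Key Challenges, and Technical Novelty

**Where the exponent comes from.** Suppose an optimizer advances by $\theta$ per step. The river can turn by an angle of order $\theta$ during that step, so steering needs a transverse gradient of order $\theta^2$. A misalignment of order $\theta$ converts this gradient into a drag of order $\theta^3$ along the river. The drag competes with the slope $\kappa$, and they balance at $\theta=\kappa^{1/3}$. The corresponding speed is $\theta/\kappa=\kappa^{-2/3}$. The proofs make both sides of this balance rigorous.

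**Tracking with very long memory.** At the optimal tuning, the averaging window covers about $\kappa^{-1/3}$ turning radii. The gradient can therefore rotate completely within one window. Appendix A works in a moving frame and shows that rotation changes the forward velocity only at third order. The transverse motion contracts at a rate independent of $1-\beta$.

**Controlling the gradient while preserving the slope.** Consider
$$L(p,z)=-\kappa p+\|z-Y(p)\|^2,\qquad \partial_pL=-\kappa-2\langle z-Y,Y'\rangle.$$
After a step of length $\ell$, an adversary can choose $Y$ of order $\ell^2$ and $Y'$ of order $\ell$ while keeping the curvature bounded. It thereby changes $\partial_pL$ by order $\ell^3$, although the river still descends at slope about $\kappa$.

**Braking an arbitrary optimizer.** The adversary has this control only while the steps are long. Appendix B therefore weakens the downstream gradient gradually. By continuity and fading memory, the optimizer can be held at the smallest step length, up to a constant, that preserves the control.

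## 6 Conclusions

The spinning of the river sets two speed limits: $\kappa^{-2/3}$ for steady optimizers and $\kappa^{-1}$ for arbitrary deterministic algorithms that stay in the valley. Classical methods attain both.

These are worst-case results for exact gradients and a one-dimensional river. The dependence on $Q$ is not matched, so preconditioning may still help through $Q$. The constant $B_0$ in Theorem 4.3 can be large, and that theorem excludes discontinuous sign updates and normalization across layers. Finally, the hard instances have large fourth derivatives, which the model permits. Whether smoother rivers allow faster steady optimizers remains open.

## A Proofs for Nesterov Momentum

### A.1 Basics of the River

Let $P(s)=I-v(s)v(s)^\top$. We say that $w$ has *coordinates* $(s,y)$ if $w=x(s)+y$ and $y\perp v(s)$. Uniqueness of coordinates is not needed.

**Lemma A.1.** Let $\kappa\le c$.

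**(a)** The map $H$ is $1$-Lipschitz, $\|v'\|\le2$, $x'=v+O(\kappa)$, and $\frac{d}{ds}L(x(s))\le-\kappa/4$.

**(b)** If $w$ has coordinates $(s,y)$ with $\|y\|<1$, then
$$\nabla L(w)=-g(s)v(s)+H(s)y+O(\|y\|^2),\qquad L(w)\le L(x(s))+Q\|y\|^2.$$

**(c)** Suppose also that $\|y\|+\|\Delta\|\le c$. Then $w+\Delta$ has coordinates $(s^+,y^+)$ with $|s^+-s|\le2\|\Delta\|$ and
$$s^+-s=\langle\Delta,v(s)\rangle+O(e\|\Delta\|),\qquad y^+=y+P(s)\Delta+O(e\|\Delta\|),$$
where $e=\kappa+\|y\|+\|\Delta\|$.

*Proof.* (a) The claim on $H$ follows from Assumption 2.2 and unit speed. The vector $v=-\nabla L(x)/\|\nabla L(x)\|$ is $C^1$. Apply $P(s)$ to the identity
$$\big(H(s)-\lambda_d(H(t))I\big)v(t)=\big(H(s)-H(t)\big)v(t).$$
The eigengap gives $\|P(s)v(t)\|\le2|t-s|$. Since $v'\perp v$, we get $\|v'\|\le2$.

Differentiating $\nabla L(x(s))=-g(s)v(s)$ and projecting gives $HPx'=-g(s)v'$. Hence $\|Px'\|\le4\kappa$. Both $x'$ and $v$ are unit vectors with positive inner product, so $x'=v+O(\kappa)$. The bound on the derivative of $L$ follows.

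(b) This is Taylor's theorem.

(c) Put $F(t)=\langle w+\Delta-x(s+t),v(s+t)\rangle$. Then $F(0)=\langle\Delta,v(s)\rangle$. By (a), $F'(t)=-1+O(e)\le-1/2$ for $|t|\le2\|\Delta\|$. So $F$ has a zero $t$ in that interval, and $t=F(0)+O(e\|\Delta\|)$. Set $s^+=s+t$. The formula for $y^+$ follows from
$$x(s+t)-x(s)=tv(s)+O(t^2+\kappa|t|).\qquad∎$$

### A.2 Proof of Theorem 4.2

Put $\alpha=\eta(1-\beta)=1/(2Q)$ and $\theta=\eta\kappa$. The hypotheses give
$$\kappa\le\theta\le cQ^{-5/3},\qquad \varepsilon:=Q^2\theta^3/\kappa=Q^2\kappa^2\eta^3\le c^3.$$
With $D_k=-\eta m_k$ and $\Delta_k=w_{k+1}-w_k$, the iteration reads
$$D_{k+1}=\beta D_k-\alpha\nabla L(w_k),\qquad\Delta_k=\beta D_{k+1}-\alpha\nabla L(w_k).$$

We construct coordinates $(s_k,y_k)$ of $w_k$ by Lemma A.1(c), starting from $(0,0)$. Write $v_k,P_k,H_k$ for the quantities at $s_k$, and define
$$u_k=\langle D_k,v_k\rangle,\qquad n_k=P_kD_k,\qquad\zeta_k=y_k-\beta n_k.$$
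The matrix $W(s)=H(s)+2v(s)v(s)^\top$ is $O(1)$-Lipschitz and satisfies $I\preceq W\preceq QI$. Define
$$\|(\zeta,n)\|_s^2=\zeta^\top W(s)\zeta+\|n\|^2/\alpha,\qquad N_k=\|(\zeta_k,n_k)\|_{s_k}.$$

**Induction objective.** We prove
$$|u_k|\le3\theta,\qquad N_k\le KQ^{3/2}\theta^2\tag{1}$$
for an absolute constant $K$. Both bounds hold at $k=0$. We choose $c$ after $K$, small enough that $KQ^{3/2}\theta\le1$. The implicit constants below do not depend on $K$.

Assume (1) through step $k$. Then $N_k\le\theta$ and $\|y_k\|\le2N_k\le2\theta$. By Lemma A.1(b), both $D_{k+1}$ and $\Delta_k$ are $O(\theta)$. Thus the next coordinates exist, and $|s_{k+1}-s_k|=O(\theta)$.

**Step 1: Linearize the sharp directions.** Put
$$\hat\zeta=(I-\alpha H_k)y_k,\qquad\hat n=\beta n_k-\alpha H_ky_k.$$
Lemma A.1(b) gives $P_kD_{k+1}=\hat n+O(\theta^2)$ and $y_k+P_k\Delta_k=\hat\zeta+\beta\hat n+O(\theta^2)$. Since $P_{k+1}-P_k=O(\theta)$, Lemma A.1(c) yields
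$$(\zeta_{k+1},n_{k+1})=(\hat\zeta,\hat n)+O(\theta^2).\tag{2}$$

**Step 2: Contract uniformly in $\beta$.** Take components along a sharp eigenvector of $H_k$ with eigenvalue $\lambda\in[1,Q]$. Let $E=\lambda\zeta^2+n^2/\alpha$ and $\hat E=\lambda\hat\zeta^2+\hat n^2/\alpha$. Expanding with $\zeta=y-\beta n$, and using $\alpha\lambda\le1/2$, we obtain
$$E-\hat E=\Big(\lambda\beta^2+\frac{1-\beta^2}{\alpha}\Big)n^2+\alpha\lambda^2(1-\alpha\lambda)y^2\ \ge\ \lambda n^2+\tfrac12\alpha\lambda^2y^2.$$
Since $\zeta^2\le2y^2+2n^2$,
$$\alpha\lambda E\le2\alpha\lambda^2y^2+2\lambda n^2\le4(E-\hat E).$$
Summing over the sharp eigenvectors gives $\|(\hat\zeta,\hat n)\|_{s_k}\le(1-\frac1{16Q})N_k$.

Changing the base point from $s_k$ to $s_{k+1}$ multiplies the norm by at most $1+O(\theta)$. As $Q\theta$ is small, (2) implies
$$N_{k+1}\le\Big(1-\frac1{32Q}\Big)N_k+C_1\sqrt Q\,\theta^2$$
with $C_1$ absolute. Taking $K=\max\{1,32C_1\}$ proves the second bound in (1) at step $k+1$.

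**Step 3: Bound the drag.** We now have
$$\|n_{k+1}\|\le\sqrt\alpha\,N_{k+1}\le KQ\theta^2,\qquad\alpha\|y_k\|^2\le4\alpha\theta N_k=O(KQ\theta^3).$$
Compute $\langle D_{k+1},v_k\rangle$ in two ways. Because $H_ky_k\perp v_k$, the iteration gives
$$\langle D_{k+1},v_k\rangle=\beta u_k+\alpha g(s_k)+O(KQ\theta^3).$$
In the new frame,
$$\langle D_{k+1},v_k\rangle=u_{k+1}\big(1-\tfrac12\|v_{k+1}-v_k\|^2\big)+\langle n_{k+1},v_k-v_{k+1}\rangle=u_{k+1}+O(KQ\theta^3).$$
Therefore $u_{k+1}=\beta u_k+\alpha g(s_k)+O(KQ\theta^3)$. The same estimate holds at all earlier steps. Summing with $1/(1-\beta)=2Q\theta/\kappa$ gives
$$u_{k+1}=\eta\bar g_{k+1}+O(K\varepsilon\theta).\tag{3}$$
Since $0\le\eta\bar g_{k+1}\le2\theta$, this closes the induction for small $c$.

**Step 4: Conclude.** The distance bound follows from $\|y_k\|\le2N_k$. Lemma A.1(c) and Step 3 give
$$s_{k+1}-s_k=\beta u_{k+1}+\alpha g(s_k)+O(\theta^2).$$
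Substituting (3) proves the second claim. Finally, $\bar g_k\ge(1-\beta^k)\kappa/2$, so $s_{k+1}-s_k\ge\theta/4$ for all large $k$. By Lemma A.1(a,b), the speed is at least $\theta/(16\kappa)=\eta/16$. ∎

## B Proofs of the Speed Limits

### B.1 A Family of Hard Landscapes

Write $w=(p,z)\in\mathbb R\times\mathbb R^{d-1}$, and let
$$L_0(p,z)=-\kappa p+\|z\|^2.$$
Fix a smooth even function $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Let $a>0$ be a small absolute constant. Throughout, the length $\ell$ satisfies
$$\ell\le a,\qquad\kappa\le a\ell^2.\tag{4}$$

A *patch* at $p_*$ modifies $L_0$ inside the slab $|p-p_*|<\ell$ in one of two ways.

- A **meander** replaces $\|z\|^2$ by $\|z-\chi(\|z\|/(4\ell))Y(p)\|^2$, where
$$Y(p)=\chi\Big(\frac{p-p_*}{\ell}\Big)\big(A+B(p-p_*)\big),\qquad\|A\|\le a\ell^2,\quad\|B\|\le a\ell.$$
- A **dent** adds $\chi(\|w-w_*\|/\ell)\langle b,w-w_*\rangle$, where $w_*=(p_*,z_*)$, $\|z_*\|>2\ell$ and $\|b\|\le3a\ell^2$.

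**Lemma B.1 (Patches preserve the model).** Let $L$ be obtained from $L_0$ by patches in disjoint slabs, none containing the origin. Then $L$ is a river-valley landscape for every $Q\ge3$. Its river passes through the origin, stays within $C\ell^2$ of the $p$-axis, and flows towards increasing $p$. Moreover, $L(0)=0$, $L\ge-\kappa p-1$ and $|\partial_pL|\le1$.

*Proof.* Each patch changes $L_0$ by a smooth function $\varphi$ satisfying
$$\|\nabla^j\varphi\|\le Ca\ell^{3-j},\qquad0\le j\le3.$$
For a dent this is immediate. For a meander, expand the square and use $\|Y^{(j)}\|\le Ca\ell^{2-j}$, together with $\|z\|\le4\ell$ on the support. For small $a$, this proves the last assertions and $\|\nabla^3L\|\le1$.

The Hessian is within $O(\ell)$ of $\operatorname{diag}(0,2I)$. Its sharp eigenvalues therefore lie in $[1,3]$. Its smallest eigenvalue is simple, with eigenvector $(1,q(w))$, where $q$ is smooth, $\|q\|=O(\ell)$ and $\|\nabla q\|=O(1)$.

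Let $Y$ now denote the sum of the meander functions. For $\|z\|\le\ell$, we have $L=-\kappa p+\|e\|^2$ with $e=z-Y(p)$, and so
$$\nabla L=(-\kappa-2\langle e,Y'\rangle,\ 2e).$$
This vector is parallel to $(1,q)$ exactly when
$$e=-\big(\kappa/2+\langle e,Y'(p)\rangle\big)\,q(p,Y(p)+e).$$
The ball $\|e\|\le\kappa$ lies inside the region $\|z\|<\ell$, by (4). On this ball, the right side has norm $O(\kappa\ell)$. Its derivative is $O(\ell^2+\kappa)$ in $e$ and $O(\kappa)$ in $p$. The contraction principle and the implicit function theorem give a smooth solution with $e(p)=O(\kappa\ell)$ and $e'(p)=O(\kappa)$. It vanishes outside the slabs.

Take the river to be $p\mapsto(p,Y(p)+e(p))$, reparametrized by arc length. Its tangent and $-\nabla L/\kappa$ both equal $(1,0)+O(\ell)$. This verifies Assumption 2.1.

Finally, on the river the Hessian equals $2(-Y',I)^\top(-Y',I)+O(\|e\|)$. The first matrix is positive semidefinite and singular, so $|\lambda_d|=O(\kappa\ell)\le\kappa$. ∎

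Write $w_k=(p_k,z_k)$ and $\bar p_k=\max_{j\le k}p_j$. Call $w_k$ *fresh* if $k\ge1$ and $p_k\ge\bar p_{k-1}+2\ell$.

Our adversaries add a patch at $p_k$ only when $w_k$ is fresh, just before answering that query. The new slab is then disjoint from all earlier slabs and separated from all earlier iterates. Hence all answers agree with one final loss, to which Lemma B.1 applies. On that loss,
$$L(w_0)-L(w_k)\le\kappa\bar p_k+1.\tag{5}$$

**Lemma B.2 (Control at a fresh iterate).** Let $w_k$ be fresh. Suppose
$$\|A\|\le a\ell^2,\qquad|\tau|\le\min\{a\ell^2,\ 2a\ell\|z_k-A\|\}.$$
Then some patch at $p_k$ gives
$$\nabla L(w_k)=\big(-\kappa+\tau,\ 2(z_k-A)\big).$$

*Proof.* If $\|z_k\|>2\ell$, use a dent at $w_k$ with $b=(\tau,-2A)$. Otherwise use a meander with the given $A$ and
$$B=-\frac{\tau(z_k-A)}{2\|z_k-A\|^2},$$
taking $B=0$ when $\tau=0$. ∎

In Sections B.2 and B.3, set
$$\ell=(\kappa/a^2)^{1/3}.$$
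Fix a coordinate vector $e_*$ of the $z$-space. At a fresh iterate take $A=\pm a\ell^2e_*$, with the sign chosen so that $\|z_k-A\|\ge a\ell^2$. For small $\kappa$, condition (4) holds and Lemma B.2 allows every $|\tau|\le2\kappa$.

### B.2 Proof of Theorem 4.3

**Step 1: Reduce to one coordinate.** Let $p$ be a coordinate of the first layer, and take $e_*$ in another layer. The remaining coordinates of the first layer stay zero, by induction. Indeed, while they are zero, every patch above is even in each of them. Their gradients therefore vanish, and condition 2 of Definition 2.4 applies.

With $f_j=-\partial_pL(w_j)\in[-1,1]$, we consequently have
$$p_{k+1}-p_k=\psi\big((\pi_k,f_k),(\pi_{k-1},f_{k-1}),\dots\big).$$
The function $\psi$ is continuous on the compact space $(\Pi\times[-1,1])^{\mathbb N}$, and it vanishes when all $f_j$ do. Put $M=1+\max|\psi|$. Uniform continuity gives an integer $n\ge1$ and $\delta>0$ with the following property.

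> **(U)** If the $n$ most recent entries of two histories differ by at most $\delta$ in each component, then their values of $\psi$ differ by at most $\ell$.

Define
$$\Gamma=M\big(\lceil\kappa n/\delta\rceil+n+1\big),\qquad T=\lceil\Gamma/\ell\rceil,\qquad\sigma=\frac{\delta}{T+n}.$$

**Step 2: Decide when to brake.** The adversary alternates idle phases, in which it adds no patches, with braking phases of $T$ steps. It starts idle. Let $p_{\rm end}$ be the right end of the last slab, or $0$ if there is none. Braking starts at the first idle time $t\ge k_0+n$ such that
$$p_t>\bar p_{t-1}+5\ell\qquad\text{and}\qquad p_t\ge p_{\rm end}+nM.\tag{6}$$

The second condition places the previous $n$ iterates beyond all slabs. Thus $f_{t-1}=\dots=f_{t-n}=\kappa$. Let $U(f)$ be the value of $\psi$ on the constant history with entries $(\pi_t,f)$. By (U) and the first condition, $U(\kappa)>4\ell$.

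The function $U$ is continuous and $U(0)=0$. So there is a largest $f_*\in(0,\kappa)$ with $U(f_*)=3\ell$, and $U\ge3\ell$ on $[f_*,\kappa]$.

**Step 3: Brake.** For $0\le i<T$, use Lemma B.2 to impose
$$f_{t+i}=\max\{f_*,\ \kappa-i\delta/n\}.$$
We check that the required iterates are fresh. This holds for $w_t$ by (6). At time $t+i$, the last $n$ entries of the history are within $\delta$ of $(\pi_t,f_{t+i})$. Property (U) gives
$$|p_{t+i+1}-p_{t+i}-U(f_{t+i})|\le\ell.$$
The step is therefore at least $2\ell$, and $w_{t+i+1}$ is fresh.

For $i\ge\kappa n/\delta$ we have $f_{t+i}=f_*$, so the step is at most $4\ell$. Hence
$$\bar p_{t+T}-\bar p_t\le4\ell T+M\lceil\kappa n/\delta\rceil.\tag{7}$$

**Step 4: Sum the progress.** After time $k_0+n$, each increment $\bar p_k-\bar p_{k-1}$ outside a braking phase is of one of three kinds.

- It is at most $5\ell$.
- It triggers a braking phase, and is at most $M$.
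- It occurs with $p_k<p_{\rm end}+nM$.

Increments of the last kind total at most $nM$ in each idle phase, because that phase begins with $\bar p\ge p_{\rm end}$.

Compare the total with a budget of $5\ell$ per step. Using $4\ell$ per step in (7) saves $\ell T\ge\Gamma$. This pays for the additive term in (7), the triggering step, and the exceptional increments in the next idle phase. The initial idle phase and an unfinished braking phase each cost at most $\Gamma$ extra. Therefore
$$\bar p_k\le5\ell k+M(k_0+n)+2\Gamma.$$
The theorem follows from (5), since $5\ell\kappa=5a^{-2/3}\kappa^{4/3}$. ∎

### B.3 Proof of Proposition 4.4

Build $L$ by patching at every fresh iterate, with $A$ chosen as above and $\tau=0$. Build $\tilde L$ from the same points and the same vectors $A$, with $\tau=-2\kappa$. Set $L^-=\tilde L+2\kappa p$.

At each fresh iterate, both $\nabla L$ and $\nabla L^-$ equal $(-\kappa,2(z_k-A))$. The reflection $p\mapsto-p$ maps patches to patches, so $L^-(-p,z)$ is a patched version of $L_0$. Lemma B.1 applies to this function and to $L$, which proves the claim. ∎

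### B.4 Proof of Proposition 4.5

Set $\ell=\sqrt\kappa/a$ and $\alpha=\eta(1-\beta)$. On $L_0$, (HB) has speed $\eta$. We may therefore assume $\eta\ge4\ell/\kappa$.

With $f_k=-\partial_pL(w_k)$, the forward steps obey
$$p_{k+1}-p_k=\beta(p_k-p_{k-1})+(1-\beta)\eta f_k.\tag{8}$$
Add no patches until a step reaches $3\ell$. By (8), all subsequent iterates are fresh as long as $f_k\ge3\ell/\eta$.

From then on, apply Lemma B.2 at every step with vectors $A_k$ of norm $a\ell^2$. Whatever the values of $\tau$,
$$z_{k+1}=(1+\beta-2\alpha)z_k-\beta z_{k-1}+2\alpha A_k.\tag{9}$$
Identify two $z$-coordinates with $\mathbb C$. We choose $A_k$ so that
$$\|z_k-A_k\|\ge\eta a\ell^2\qquad\text{for all large }k.\tag{10}$$

*Case $\alpha<1+\beta$.* Both characteristic roots of (9) lie in the open unit disk. Choose $\omega\in(0,\pi)$ with $(1+\beta)(1-\cos\omega)=2\alpha$, and take $A_k=a\ell^2e^{i\omega k}$. The solution approaches the forced response, so
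$$\frac{z_k}{A_k}\longrightarrow\frac{2\alpha}{i(1-\beta)\sin\omega}.$$
The limit is purely imaginary and has modulus at least $2\eta$. This gives (10).

*Case $\alpha\ge1+\beta$.* The roots satisfy $\mu_1\le-1$ and $\mu_2\le0$. The impulse response $\sum_{l=0}^j\mu_1^l\mu_2^{j-l}$ thus has sign $(-1)^j$ and modulus at least $1$. Taking $A_k=(-1)^ka\ell^2$ makes $\|z_k\|\to\infty$, which gives (10).

Use $\tau=0$ until (10) holds permanently, and then use $\tau=\kappa-3\ell/\eta\in[0,\kappa]$. Lemma B.2 permits this because $a\ell^2\ge\kappa$ and
$$2a\ell\cdot\eta a\ell^2\ge8a^2\ell^4/\kappa\ge\kappa.$$
By (8), the steps converge to $3\ell$. By (5), the speed is at most $3\ell/\kappa=O(\kappa^{-1/2})$. ∎

### B.5 Proof of Theorem 4.6(1)

Choose $\ell$ with $a\ell^2=4r$. For small $r$, condition (4) holds and $r\le\ell/2$. Run the algorithm on $L_0$. If no iterate is fresh, then $\bar p_k\le2\ell k$, and the speed is at most $2\ell/\kappa=O(\sqrt r/\kappa)$.

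Otherwise let $w_k$ be fresh. If $\|z_k\|>r$, then $V_r=0$. If $\|z_k\|\le r$, add one meander at $p_k$ with $\|A\|=4r$ and $B=0$. The loss is unchanged near all earlier iterates, so the algorithm still visits $w_k$. River points with $|p-p_k|\le r$ now have $\|z\|\ge4r-\kappa\ge3r$. Thus $w_k$ is farther than $r$ from the river, and again $V_r=0$. ∎

## C Proofs for Intermittent Methods

Let $\alpha=1/(2Q)$.

**Lemma C.1 (Relaxation).** Start GD with learning rate $\alpha$ at coordinates $(s_0,y_0)$, where $\|y_0\|+\kappa\le c_Q$. There is $K_Q\ge1$ such that its iterates have coordinates satisfying
$$\|y_j\|\le(1-\alpha/2)^j\|y_0\|+K_Q\kappa^2,$$
$$-C(\|y_j\|+\kappa)^2\le s_{j+1}-s_j\le2(\|y_j\|+\kappa).$$

*Proof.* By Lemma A.1(b), a step is $\Delta=\alpha g(s)v-\alpha Hy+O(\|y\|^2)$, and $\|\Delta\|\le\|y\|+\kappa$. Lemma A.1(c) gives the bounds on $s_{j+1}-s_j$. It also gives
$$\|y^+\|\le(1-\alpha)\|y\|+C(\|y\|^2+\kappa^2)\le(1-\alpha/2)\|y\|+C\kappa^2$$
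as long as $\|y\|\le c\alpha$. This condition persists for small $c_Q$, and iterating proves the lemma. ∎

In both proofs below, $h$ is a sufficiently small $Q$-dependent multiple of $\sqrt r$. Since $\kappa\le r\le c_Q$, we can make both $h$ and $\kappa/h$ as small as needed by decreasing $c_Q$.

**Proof of Theorem 4.6(2).** We show that each cycle starts at coordinates $(s,y)$, with a unit direction $\xi$, such that
$$\|y\|\le h^2,\qquad\|\xi-v(s)\|\le Kh\tag{11}$$
for an absolute constant $K\ge1$. This holds initially.

By Lemma A.1(c), the long step advances $s$ by $h+O(Kh^2)$ and leaves a normal component of size $O(Kh^2)$. By Lemma C.1, some $J$ depending only on $K$ and $Q$ reduces this component to at most $h^2$. These $J$ steps change $s$ by $O_Q(J(Kh^2+\kappa))$. For small $h$ and $\kappa/h$, the whole cycle therefore advances by some $t\in[h/2,2h]$.

Both endpoints of the cycle have normal components of size at most $h^2$. By Lemma A.1(a), its displacement is $t\,v(s+t)+O(h^2)$, with a constant independent of $K$. Normalizing gives the direction bound in (11) for the next cycle, provided $K$ is large enough.

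All iterates lie within $O_Q(h^2)\le r$ of the river. By Lemma A.1(a,b), the speed is at least $h/(8\kappa(J+1))$. ∎

**Proof of Theorem 4.6(3).** We show that each cycle starts with $\|y\|\le2K_Q\kappa^2$. This holds initially. Under this bound, Lemma A.1(b) shows that the long step is
$$\Delta=\frac{h\,g(s)}{\kappa}\,v(s)+O_Q(h\kappa).$$
By Lemma A.1(c), it advances $s$ by at least $h/2-O_Q(h^2)$ and leaves a normal component of size $O_Q(h^2)$.

Our choice of $J$ gives $(1-\alpha/2)^J\le\kappa^2$, so Lemma C.1 restores the bound $\|y\|\le2K_Q\kappa^2$. The short steps move $s$ backwards by at most
$$C\sum_{j<J}(\|y_j\|+\kappa)^2=O_Q(h^4+J\kappa^2).$$
Each cycle thus advances by at least $h/4$, and all iterates lie within $O_Q(h^2)\le r$ of the river. By Lemma A.1(a,b), the speed is at least $h/(16\kappa(J+1))$. ∎
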